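# Pinned Chains Can See All but the Missing Mass

Claude

*Autonomous unpublished manuscript*

*Certificates for finite reversible samplers and random-walk Metropolis*

## Abstract

A finite checklist of expectations cannot certify that a Markov chain has converged. We show that comparing the coordinates of two chains does give a certificate, provided the coordinates are pinned as they are compared. Our main results cover every lazy reversible sampler on a subset of $\{0,1\}^n$, and lazy random-walk Metropolis, with a specified step size, on every target in $\mathbb R^d$ whose log-density has a known Hessian bound. They require a bound on the initial relative entropy, but no mixing assumption.

The test bounds the total variation distance between two chains. Applied to two copies of one chain, without target draws, it certifies that the time-averaged law is close to the target conditioned on a set, with no substantial internal bottleneck. Up to the certified tolerance, the chain's error is then the mass outside that set, which simulated transitions cannot reveal. In the finite case the test also estimates the set's unnormalized mass. It then stops in time polynomial in $n$, the entropy bound, the inverse tolerance, and the autocorrelation times of single coordinates under pinning.

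## 1 Introduction

Practitioners assess Markov chain Monte Carlo (MCMC) by running several chains and checking that they agree on a few statistics (Gelman and Rubin, 1992). This can go wrong in two ways. The chains may all miss the same region, or they may have an error that none of the statistics records. Matsui Smola (2026) proves that every finite checklist of expectations has the second weakness. That paper bounds the unrecorded error in maximum mean discrepancy, given a source condition and information about the target.

Take the uniform target on $\{0,1\}^n$. Let a lazy sampler flip two random coordinates at each move, except that with probability $2^{-n}$ it flips only one. Start two chains at states of opposite parity. They soon agree on every statistic involving fewer than $n$ coordinates, yet their laws stay nearly disjoint for an exponentially long time.

Now bring the first coordinates of the two chains into agreement and freeze them, then the second coordinates, and so on. At the last step one chain is stuck at 0 and the other at 1. A single coordinate has exposed a slow mode that we did not know to monitor. *Does this work for every target?*

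It does, up to a chosen tolerance and apart from mass that the chains never reach. We consider lazy reversible samplers with bounded initial relative entropy. Unless stated otherwise, the sampler is either arbitrary on a subset of $\{0,1\}^n$ or random-walk Metropolis on a target with bounded log-density Hessian. Our contributions are:

1. **No Hidden Slow Modes.** In the finite case, the relaxation time is at most the sum of $n$ autocorrelation times of pinned coordinates (Section 3).

2. **Total Variation Certificate.** An observable score, plus an explicit burn-in term, bounds the total variation distance between two chains. For other lazy reversible samplers on $\mathbb R^d$, it bounds the distance after Gaussian smoothing (Section 4.1).

3. **All but the Missing Mass.** Without target draws, a small score certifies that the time-averaged law is close to the target conditioned on a set (Section 4.2).

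4. **Guaranteed Passing.** The score is small once the chains have mixed within a nearly closed set and pinned coordinates decorrelate there. In the finite case this gives an anytime-valid stopping rule whose cost is polynomial in the pinned autocorrelation times (Sections 5 and 6).

## 2 Background

### 2.1 Samplers and Pooled Laws

Let $P$ be a Markov kernel on a standard Borel space $\mathcal X$, reversible for the target $\pi$. We take $P$ to be *lazy*, meaning $P(x,\{x\})\ge1/2$, so that $0\preceq P\preceq I$ on $L^2(\pi)$. Its Dirichlet form is

$$\mathcal E(g)=\langle g,(I-P)g\rangle_\pi=\tfrac12\,\mathbb E_\pi\big(g(X_0)-g(X_1)\big)^2 .$$

For an initial law $\nu$ and run length $T$, the *pooled law* is $\mu=\frac1T\sum_{t<T}\nu P^t$. It is the law of a state chosen uniformly from the run, so it determines the bias of every ergodic average.

**(A1) Bounded initial entropy.** Each initial law satisfies $\mathrm{KL}(\nu\|\pi)\le K$, for a known $K\ge1$.

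This allows cold starts. If $\mathcal X\subseteq\{0,1\}^n$ and $\tilde\pi=Z\pi$ is the unnormalized target, a chain started at $x_0$ can use $K=n+\log(\max\tilde\pi/\tilde\pi(x_0))$.

### 2.2 Pinning

A *pin* is a synthetic observation of the state. Fix likelihoods $\ell_k(y\mid x)$, $k=1,\dots,n$, each a probability density in $y$. The first $k-1$ pins define

$$\Lambda_k(x)=\prod_{i<k}\ell_i(y_i\mid x),\qquad \pi_k\propto\Lambda_k\pi .$$

Let $P_k$ be a lazy $\pi_k$-reversible kernel with Dirichlet form $\mathcal E_k$. In the next two conditions, the expectation is over pins generated from $X\sim\pi$, and $g\in L^2(\pi)$ is arbitrary.

**(A2) Pinning adds no movement.** $\mathbb E\,\mathcal E_k(g)\le\mathcal E(g)$ for $k\le n$.

**(A3) The pins locate the state.** $\mathbb E\operatorname{Var}_{\pi_{n+1}}(g)\le\kappa\,\mathcal E(g)$, for a known $\kappa$.

Neither condition restricts the global shape of the target.

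**Proposition 1 (Pinning schemes).**

1. *Any sampler.* Let $P_k$ propose $x'$ from $P$ and accept with probability $\min\{1,\Lambda_k(x')/\Lambda_k(x)\}$. Then (A2) holds.
2. *Bit pins.* Let $\pi$ have support $\mathcal X\subseteq\{0,1\}^n$, and let $y_k=x_k$. The kernel in part 1 rejects moves that change $x_1,\dots,x_{k-1}$, and (A3) holds with $\kappa=0$.
3. *Gaussian pins.* Let $\pi\propto e^{-U}$ on $\mathbb R^d$, with $U\in C^2$ and $\|\nabla^2U\|_{\rm op}\le L$. Let $y_k\sim N(x,\frac n{2L}I)$. Let $P$ and $P_k$ be lazy random-walk Metropolis for $\pi$ and $\pi_k$, with increments $N(0,I/(3Ld))$. Then (A2) and (A3) hold with $\kappa=C_0d$, for a universal constant $C_0$.

### 2.3 Pinning as a Diagnostic

Fix a segment length $s$. A *trial* starts a leader at $X$ and a follower at $X'$. For $k=1,\dots,n$:

1. Each chain independently runs $P_k$ to obtain a segment of $s$ states, including its current state. The leader's segment $x^{(0)},\dots,x^{(s-1)}$ gives $\hat p_k(y)=\frac1s\sum_t\ell_k(y\mid x^{(t)})$. The follower's gives $\hat p_k'$.
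2. The pin $y_k$ is drawn from $\hat p_k$.
3. Each chain moves to a state of its own segment, chosen with probability proportional to $\ell_k(y_k\mid\cdot)$.

The weights and the *score* are

$$W=\prod_k\hat p_k(y_k),\qquad W'=\prod_k\hat p'_k(y_k),\qquad D=(1-W'/W)_+\in[0,1].$$

If some $\hat p_k'(y_k)=0$, the trial ends with $D=1$. With bit pins, stage $k$ compares two sample means of coordinate $k$, and the trial uses only simulated transitions of $P$.

Write $\Delta(\mu,\mu')=\mathbb ED$ for independent $X\sim\mu$ and $X'\sim\mu'$. Repeated trials estimate it at a dimension-free rate. We also use two known numbers:

$$H=2ns+4\kappa,\qquad \xi=\sqrt{HK/T}.$$

### 2.4 Related Work

General procedures for testing or estimating mixing have cost polynomial in the number of states, here up to $2^n$ (Batu et al., 2013; Hsu et al., 2019). Bhatnagar et al. (2011) prove that diagnosing convergence is computationally hard even for rapidly mixing chains. Blanca et al. (2023) test identity efficiently when approximate tensorization is assumed. Coupling diagnostics can bound total variation (Johnson, 1996; Biswas et al., 2019; Corenflos and Dau, 2025), but they need an effective coupling for the sampler at hand.

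Our weights descend from counting by self-reduction (Jerrum et al., 1986) and Chib's (1995) reduced Gibbs runs. Ritter and Tanner (1992) diagnose convergence by checking that an estimated density ratio is constant. Randall and Sinclair (2000) give a self-testing sampler for self-avoiding walks. Comparing a run that generated the data with one that did not is the idea of bidirectional Monte Carlo (Grosse et al., 2016; Cusumano-Towner and Mansinghka, 2016), which starts from exact target draws. Step 3 is the selection rule of waste-free sequential Monte Carlo (Dau and Chopin, 2022).

Theorem 2 uses the martingale decomposition of Lu and Yau (1993). Localization schemes derive mixing and weak Poincaré inequalities from analytic bounds on pinned measures (Chen and Eldan, 2025; Huang et al., 2025), whereas our hypothesis is measured from output. Lemma 10 is the local stationarity principle of Liu et al. (2024), in a form based on Miclo (1997). Lemma 9 is a relative of Gao's (2015) quantum union bound.

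We know of no earlier diagnostic that certifies the conclusions of Section 4 without a mixing assumption and also has the running-time guarantee of Section 6.

## 3 No Hidden Slow Modes

*Can a slow mode escape every pinned coordinate?* Consider bit pins. For given $y_{<k}$, let

$$\tau_k(y_{<k})=\sum_{t\ge0}\operatorname{Corr}\big(x_k^{(0)},x_k^{(t)}\big)$$

along a $\pi_k$-stationary run of $P_k$. Set it to zero if coordinate $k$ is constant under $\pi_k$. Let $\tau_k$ be its maximum over attainable pins, and let $\tau=\sum_k\tau_k$.

**Theorem 2 (Pinned coordinates bound the relaxation time).** *For every lazy reversible sampler on $\mathcal X\subseteq\{0,1\}^n$ with $\tau<\infty$, and every $g$,*

$$\operatorname{Var}_\pi(g)\le\tau\,\mathcal E(g).$$

*Proof sketch.* Revealing the coordinates in order splits the variance into $n$ terms. Each is a squared correlation with one pinned coordinate, and is at most $\tau_k\mathcal E(g)$ (Appendix B). ∎

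**Implications.** Every slow mode appears in some pinned coordinate, with a loss of at most a factor $n$. This is not yet a certificate. A chain confined to one mode would estimate $\tau_k$ around the wrong conditional mean, and it need not have a stationary start. The next section removes both difficulties.

## 4 Certification

### 4.1 Comparing Two Chains

*If two chains agree on each pinned coordinate, do they agree on everything?*

**Theorem 3 (Total variation certificate).** *Under (A1)–(A3), the pooled laws of any two chains satisfy*

$$d_{\rm TV}(\mu,\mu')\le\Delta(\mu,\mu')+2\xi .$$

*Under (A1) and (A2) alone, the same bound, with $\kappa=0$, holds for the laws of pins generated from $X\sim\mu$ and $X'\sim\mu'$.*

*Proof sketch.* The score bounds the distance between the pins that the two chains would generate as leaders. After a run much longer than $HK$, a trial barely changes a chain's law, whether or not the chain has mixed. Agreement after the trial therefore implies agreement before it (Appendix C). ∎

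**Implications.** One bounded statistic controls all bounded test functions. The second statement covers lazy versions of Metropolis-adjusted Langevin and reversible Hamiltonian samplers, where Gaussian pins compare the two laws after Gaussian smoothing.

If each trial starts its two chains from a common uniform time in $\{0,\dots,T-1\}$, the first bound holds for the fixed-time laws $\nu P^T$ and $\nu'P^T$.

### 4.2 Without Target Draws

*What does a chain certify by agreeing with a copy of itself?* Write $\pi_S=\pi(\cdot\mid S)$. Let $\mathcal E_\mu(g)=\frac12\mathbb E(g(X_0)-g(X_1))^2$ for one step of $P$ from $X_0\sim\mu$.

**Theorem 4 (All but the missing mass).** *Assume (A1)–(A3), let $\mu$ be a pooled law, and put $\gamma=\Delta(\mu,\mu)+4\xi$. There is a set $S$ with $\pi(S)>0$ such that the following hold.*

1. *The chain samples the conditioned target: $d_{\rm TV}(\mu,\pi_S)\le2\gamma$. Consequently,*
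$$\big|\,d_{\rm TV}(\mu,\pi)-(1-\pi(S))\,\big|\le2\gamma .$$
2. *Its law has no substantial bottleneck: for every measurable $g:\mathcal X\to[0,1]$,*
$$\operatorname{Var}_\mu(g)\le8H\,\mathcal E_\mu(g)+\gamma/2 .$$
3. *With bit pins, the leader's estimate $\widehat Z=\tilde\pi(y)/W$ satisfies*
$$\mathbb E\min\Big\{1,\Big|\frac{\widehat Z}{Z\pi(S)}-1\Big|\Big\}\le6\gamma .$$

*Proof sketch.* The density $f=d\mu/d\pi$ hardly changes along a trial, and a small score lets trials from two independent draws end at the same state. Thus $f$ is nearly constant on most of the mass of $\mu$. We take $S$ to be a superlevel set of $f$ (Appendix C.3). ∎

**Implications.** After the test passes, the distance to the target is determined, up to $2\gamma$, by the single number $\pi(S)$. Part 2 rules out a union of substantial modes that the sampler cannot cross between. In the parity example, copies of one chain pass the test and report $\widehat Z\approx Z/2$.

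### 4.3 Recovering the Missing Mass

*What information turns this into global convergence?* With bit pins, knowing $Z$ suffices, since part 3 then estimates $\pi(S)$. Target draws or overdispersion also suffice.

**Corollary 5 (Global certificates).** *Assume (A1)–(A3).*

1. *With a target draw as follower, $d_{\rm TV}(\mu,\pi)\le\Delta(\mu,\pi)+\xi$.*
2. *For every initial law $\nu$ with $\chi^2(\nu\|\pi)\le R_{\rm init}^2$ and every $t\ge1$,*
$$d_{\rm TV}(\nu P^t,\pi)\le R_{\rm init}\sqrt{\tfrac12\Delta(\pi,\pi)+\tfrac H{4t}} .$$
3. *If $\pi(d\mu/d\pi<1/M)\le\alpha$, then $d_{\rm TV}(\mu,\pi)\le\alpha+2(M+1)\gamma$.*

**Implications.** Part 2 uses the initialization class and target draws of Matsui Smola (2026), but bounds total variation and needs no covariance operator. Part 3 makes the Gelman–Rubin prescription rigorous for this test: the starting points need only give most of the target some share of the chains.

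These results do not contradict the checklist impossibility. The score is computed under pinned dynamics, so it is not a function of finitely many expectations under the chain's law.

## 5 Guaranteed Passing

*When is the score small?* Let $p_k(y)=\pi_k(\ell_k(y\mid\cdot))$, and define

$$v=\sum_{k=1}^n\mathbb E\,\mathrm{KL}(\hat p_k\|p_k).$$

Here the pins are generated from $\pi$ and each segment is $\pi_k$-stationary. For a set $S$, define $v_S$ in the same way for the target $\pi_S$, rejecting every move that leaves $S$. The probability of leaving $S$ in one step from $\pi_S$ is $\Phi(S)=\mathcal E(\mathbf 1_S)/\pi(S)$.

**Theorem 6 (Passing).** *Under (A2), for all laws $\mu,\mu'$ and every $S$ with $\pi(S)>0$,*

$$\Delta(\mu,\mu')\le\sqrt{2v_S}+2ns\,\Phi(S)+d_{\rm TV}(\mu,\pi_S)+d_{\rm TV}(\mu',\pi_S).$$

*In particular, $\Delta(\pi,\pi)\le\sqrt{2v}$. For bit pins,*

$$v\le\sum_k\mathbb E\min\{1,\,2\tau_k(y_{<k})/s\}\le2\tau/s .$$

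*For the Gaussian pins of Proposition 1, if $M_4=\mathbb E_\pi|X-\mathbb E_\pi X|^4<\infty$,*

$$v\le\frac Ln\sum_k\mathbb E|\hat a_k-a_k|^2+\frac{L^2M_4}n,$$

*where $\hat a_k$ is the segment mean and $a_k$ is the mean of $\pi_k$.*

*Proof sketch.* A stationary leader remains stationary under each pinned target. Its expected log weight therefore splits into one Monte Carlo error per stage, and Pinsker's inequality bounds the score (Appendix D). ∎

**Implications.** In both settings, only coordinate means need to be estimated accurately under pinning, and only for typical pins. Spectral-independence bounds for Glauber dynamics hold under every pinning (Anari et al., 2020), so they bound each $\tau_k$. The user need not know that such a bound applies.

## 6 Anytime Stopping

*Can the output choose the run length?* Fix $\varepsilon,\beta\in(0,1)$. In round $r=1,2,\dots$, set

$$s=2^r,\qquad T=\lceil HK/\varepsilon^2\rceil,\qquad N_r=\Big\lceil\frac{\log(r(r+1)/\beta)}{2\varepsilon^2}\Big\rceil .$$

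Run $N_r$ independent trials from the two pooled laws, which may coincide. Stop when the average score is at most $4\varepsilon$.

**Corollary 7 (Certified stopping).** *Under (A1)–(A3), with probability at least $1-\beta$, the rule never stops in a round with $\Delta>5\varepsilon$. On this event, at stopping, Theorem 3 gives $d_{\rm TV}(\mu,\mu')\le7\varepsilon$. If the two laws coincide, Theorem 4 holds with $\gamma\le9\varepsilon$.*

*For bit pins with $1\le\tau<\infty$, with probability at least $1-\beta$ the rule stops within*

$$\widetilde O\big(nK\tau\,\varepsilon^{-6}\big)$$

*transitions. The notation hides logarithms of $\tau$, $1/\varepsilon$ and $1/\beta$.*

**Implications.** Suppose all pinned samplers have relaxation time at most $\tau_*$. The usual spectral bound for mixing from a point is $O(K\tau_*)$. At fixed tolerance, certification costs a further factor $\widetilde O(n^2)$ and requires no knowledge of $\tau_*$. Slow mixing can delay the rule, but cannot invalidate it.

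## 7 Two Limits

*Could simulation also certify the missing mass?* Add a state that is never entered or left, and give it target mass $w$. All simulated transitions have the same law as before, while the initial entropy increases only by $\log(1/(1-w))$. Connecting the state with a sufficiently small probability restores irreducibility and changes any finite experiment arbitrarily little. Some outside information, as in Section 4.3, is therefore necessary.

*Could a test be efficient for every rapidly mixing sampler?* Goldreich and Ron (2002) construct two distributions on degree-three graphs with $N$ vertices that cannot be distinguished with $o(\sqrt N)$ adjacency queries. One is concentrated on expanders, and the other on graphs with two equal components. Lazy walks on both have the uniform target, so target draws and $Z$ are available. A valid black-box test thus cannot pass in time polynomial in $\log N$ on all expanders. The running-time guarantee needs some condition beyond a spectral gap; ours is decorrelation under pinning.

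## 8 Discussion

The two failures described in the introduction are different in kind. For the samplers studied here, inexpressive statistics can be repaired by comparing coordinates under pinning. A region that no chain reaches cannot be detected from transitions, but after a successful test it is the only substantial source of error.

The guarantees are polynomial, and we do not claim that their exponents are optimal or that the constants are practical. We report no experiments. For Metropolis-adjusted Langevin and Hamiltonian samplers we prove only the smoothed comparison in Theorem 3. Verifying (A3) for them would give Theorem 4 as well.

## A Proofs for Section 2

### Proof of Proposition 1

Let $Q(dx,dx')=\pi(dx)P(x,dx')$. The pins $y_{<k}$ have density $m_k=\pi(\Lambda_k)$. In part 1, off the diagonal,

$$m_k\,\pi_k(dx)P_k(x,dx')=Q(dx,dx')\min\{\Lambda_k(x),\Lambda_k(x')\}.$$

This measure is symmetric, so $P_k$ is reversible, and rejection preserves laziness. Since $\int\Lambda_k(x)\,dy_{<k}=1$, its integral over the pins is at most $Q$. This proves (A2). In part 2, $\pi_{n+1}$ is a point mass.

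In part 3, let $q$ be the symmetric proposal density. Off the diagonal, the corresponding measure has density

$$\tfrac12q(x,x')\min\{\pi(x)\Lambda_k(x),\pi(x')\Lambda_k(x')\}.$$

Its integral over the pins is at most $\frac12q(x,x')\min\{\pi(x),\pi(x')\}$. Thus $\mathbb E\,\mathcal E_k\le\mathcal E$, including for $k=n+1$.

We use the following result of Andrieu et al. (2024). If $V\in C^2$ and $aI\preceq\nabla^2V\preceq bI$ with $a>0$, random-walk Metropolis for $e^{-V}$ with increments $N(0,I/(bd))$ has spectral gap at least $c_0a/(bd)$, for an explicit universal $c_0>0$.

The potential of $\pi_{n+1}$ has Hessian between $LI$ and $3LI$. Allowing for laziness, $\operatorname{Var}_{\pi_{n+1}}(g)\le(6d/c_0)\,\mathcal E_{n+1}(g)$. Averaging over the pins proves (A3). ∎

## B Proofs for Section 3

### Proof of Theorem 2

Let $\varphi_k$ be coordinate $k$ standardized under $\pi_k$, or zero if that coordinate is constant. A function of one bit is affine in that bit. Orthogonality of the increments of $\mathbb E_\pi[g\mid x_{\le k}]$ therefore gives

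$$\operatorname{Var}_\pi(g)=\sum_k\mathbb E\,\langle g,\varphi_k\rangle_{\pi_k}^2 .$$

Since $\tau_k<\infty$, the function $\varphi_k$ is orthogonal to the kernel of $I-P_k$. Cauchy–Schwarz gives

$$\langle g,\varphi_k\rangle_{\pi_k}^2\le\mathcal E_k(g)\,\langle\varphi_k,(I-P_k)^{-1}\varphi_k\rangle_{\pi_k}=\mathcal E_k(g)\,\tau_k(y_{<k}).$$

Average over the pins, apply (A2), and sum over $k$. ∎

## C Proofs for Section 4

### C.1 Three Lemmas

For a fixed sequence $y=(y_1,\dots,y_n)$, a *steered run* performs steps 1 and 3 of the trial using those pins. Its weight is $W=\prod_k\hat p_k(y_k)$, and it ends with weight zero if a factor vanishes. Write $\mathbb S_{x,y}$ for its law from $x$.

The leader differs from a steered run only in drawing each $y_k$ with density $\hat p_k$. The joint law of its pins and its run $\omega$ is therefore

$$W\,\mathbb S_{x,y}(d\omega)\,dy .\tag{1}$$

In particular, its pins have density $\rho_x(y)=\mathbb S_{x,y}[W]$. Given the leader, the follower is a steered run.

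**Lemma 8 (The score bounds a distance).** *For all $x,x'$, $\;d_{\rm TV}(\rho_x,\rho_{x'})\le\mathbb E[D\mid X=x,X'=x']$.*

*Proof.* By (1),

$$1-\mathbb E[D\mid x,x']=\int(\mathbb S_{x,y}\otimes\mathbb S_{x',y})[\min(W,W')]\,dy .\tag{2}$$

The integrand is at most $\min\{\rho_x(y),\rho_{x'}(y)\}$. ∎

For the analysis only, finish the leader's run by drawing $\widetilde X\sim\pi_{n+1}$ given its pins. Let $R(x,\cdot)$ be the law of $\widetilde X$ from $x$. This is well defined for $\pi$-almost every $x$, which suffices under (A1). Since $\widetilde X$ depends on the run only through the pins, Lemma 8 gives

$$\mathbb E\,d_{\rm TV}\big(R(X,\cdot),R(X',\cdot)\big)\le\Delta(\mu,\mu').\tag{3}$$

Let $\bar\pi$ be the joint law of $X\sim\pi$ and pins generated from $X$.

**Lemma 9 (A trial barely changes slow functions).** *Assume (A2) and (A3). If the leader starts from $X\sim\pi$, then $(\widetilde X,y)\sim\bar\pi$ and*

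$$\mathbb E\big(g(X)-g(\widetilde X)\big)^2\le H\,\mathcal E(g)\qquad\text{for all }g\in L^2(\pi).$$

*Without (A3), the same statements hold with $\kappa=0$ when $\widetilde X$ is the leader's last state.*

*Proof.* The leader's steps 2 and 3 are equivalent to choosing a uniform state of its segment and generating $y_k$ from that state.

For $k\le n$, let $G_k$ be the kernel on pairs $(x,y)$ that keeps $y_{<k}$, moves $x$ by $\bar P_k=\frac1s\sum_{t<s}P_k^t$, and regenerates $y_k,\dots,y_n$ from the new state. Let $G_{n+1}$ keep $y$ and redraw $x$ from $\pi_{n+1}$. Applying $G_1,\dots,G_{n+1}$ in order produces $(\widetilde X,y)$.

On $L^2(\bar\pi)$ we have $G_k=\Pi_k\bar P_k\Pi_k$, where $\Pi_k$ is conditional expectation given $(x,y_{<k})$. The operator $G_{n+1}$ is itself a conditional expectation. Each $G_k$ therefore preserves $\bar\pi$, is self-adjoint, and satisfies $0\preceq G_k\preceq I$. The same argument shows that, given $y_{<k}$, the leader begins stage $k$ with law $\pi_k$.

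Regard $g$ as a function of $(x,y)$. Since $1-u^t\le t(1-u)$ on $[0,1]$, conditions (A2) and (A3) give

$$e:=\sum_{k=1}^{n+1}\langle g,(I-G_k)g\rangle\le\Big(\frac{ns}2+\kappa\Big)\mathcal E(g).$$

Put $g_0=g$, $g_k=G_kg_{k-1}$ and $b=\langle g,g-g_{n+1}\rangle$. Then $\mathbb E(g(X)-g(\widetilde X))^2=2b$. Telescoping, Cauchy–Schwarz and $I-G_k\preceq I-G_k^2$ give

$$b=\sum_k\langle g,(I-G_k)g_{k-1}\rangle\le\sqrt e\,\Big(\sum_k\big(\|g_{k-1}\|^2-\|g_k\|^2\big)\Big)^{1/2}.$$

The last sum is $\|g\|^2-\|g_{n+1}\|^2=2b-\|g-g_{n+1}\|^2\le2b$. Hence $b\le2e$, so $2b\le H\mathcal E(g)$. For the final statement, omit $G_{n+1}$. ∎

**Lemma 10 (Pooled densities are slow).** *Under (A1), the density $f=d\mu/d\pi$ of a pooled law satisfies $\mathcal E(\sqrt f)\le K/T$.*

*Proof.* Let $f_t=d(\nu P^t)/d\pi$, so $f_{t+1}=Pf_t$. Let $(X_0,X_1)$ be a stationary transition. Tilt its law by $f_t(X_0)$, and separately by $f_{t+1}(X_1)$. The relative entropy of the first tilted law from the second is $\mathrm{KL}(\nu P^t\|\pi)-\mathrm{KL}(\nu P^{t+1}\|\pi)$.

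Relative entropy dominates $\int(\sqrt p-\sqrt q)^2$. With $u_t=\sqrt{f_t}$, this entropy drop is therefore at least

$$\mathbb E\big(u_t(X_0)-u_{t+1}(X_1)\big)^2\ge\mathbb E\operatorname{Var}\big(u_t(X_0)\mid X_1\big)=\langle u_t,(I-P^2)u_t\rangle_\pi\ge\mathcal E(u_t).$$

Summing gives $\sum_{t<T}\mathcal E(u_t)\le K$. Joint convexity of $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ completes the proof. ∎

### C.2 Proof of Theorem 3

Start the leader from $X\sim\pi$, and put $u=\sqrt f$. Lemmas 9 and 10 give

$$\mathbb E|f(X)-f(\widetilde X)|\le\|u(X)-u(\widetilde X)\|_2\,\|u(X)+u(\widetilde X)\|_2\le2\xi .\tag{4}$$

Tilting by $f(X)$ gives $\widetilde X$ the law $\mu R$, while tilting by $f(\widetilde X)$ gives it the law $\mu$. Thus

$$d_{\rm TV}(\mu R,\mu)\le\xi .\tag{5}$$

The same holds for $\mu'$. By (3), $d_{\rm TV}(\mu R,\mu'R)\le\Delta(\mu,\mu')$, and the triangle inequality proves the first claim.

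Without (A3), use the last statement of Lemma 9 in (4). Tilting by $f(X)$ gives the pins of a leader started from $\mu$. Tilting by $f(\widetilde X)$ gives pins generated directly from $\mu$. These laws are within $\xi$, and Lemma 8 proves the second claim.

For the fixed-time version, the first argument bounds $d_{\rm TV}(\nu P^t,\nu'P^t)$ by

$$\Delta(\nu P^t,\nu'P^t)+\sqrt{H\mathcal E(u_t)}+\sqrt{H\mathcal E(u_t')}.$$

Average over $t<T$, using concavity of the square root and the fact that this distance is nonincreasing in $t$. ∎

### C.3 Proof of Theorem 4

Write $\Delta=\Delta(\mu,\mu)$. If $\gamma\ge1/2$, all claims hold with $S=\mathcal X$, so assume $\gamma<1/2$.

Draw $X,X'$ independently from $\mu$. Given them, maximally couple $\widetilde X\sim R(X,\cdot)$ and $\widetilde X'\sim R(X',\cdot)$. By (3), $\Pr(\widetilde X\ne\widetilde X')\le\Delta$. We write $\mathbb E_\mu$ for this construction and $\mathbb E_\pi$ for a leader started from $\pi$.

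**Part 1.** On $[0,\infty)$, let $h(a,b)=1-\min(a,b)/\max(a,b)$, with $h(0,0)=0$. This is a metric bounded by one, and $a\,h(a,b)\le|a-b|$. By (4),

$$\mathbb E_\mu h\big(f(X),f(\widetilde X)\big)\le\mathbb E_\pi|f(X)-f(\widetilde X)|\le2\xi .$$

The triangle inequality through $\widetilde X$ and $\widetilde X'$ gives $\mathbb E_\mu h(f(X),f(X'))\le\gamma$. Hence some value $c=f(x')\in(0,\infty)$ satisfies $\int h(f,c)\,d\mu\le\gamma$.

Set $S=\{f>c/2\}$. Checking the cases $f\le c/2$, $c/2<f<c$ and $f\ge c$ gives

$$|f-c\mathbf 1_S|\le2f\,h(f,c).$$

Thus $\|f-c\mathbf 1_S\|_{L^1(\pi)}\le2\gamma$, and so $|1-c\pi(S)|\le2\gamma<1$. In particular $\pi(S)>0$, and

$$d_{\rm TV}(\mu,\pi_S)\le\tfrac12\big(\|f-c\mathbf 1_S\|_{L^1(\pi)}+|c\pi(S)-1|\big)\le2\gamma .$$

The consequence follows from $d_{\rm TV}(\pi_S,\pi)=1-\pi(S)$.

**Part 2.** For $g$ with values in $[0,1]$, the coupling gives

$$2\operatorname{Var}_\mu(g)\le\Delta+4\,\mathbb E_\mu\big(g(X)-g(\widetilde X)\big)^2 .\tag{6}$$

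With $u=\sqrt f$, we have

$$(ug)(x)-(ug)(x')=u(x)\big(g(x)-g(x')\big)+\big(u(x)-u(x')\big)g(x').$$

Applied to one step of $P$, this identity gives $\mathcal E(ug)\le2\mathcal E_\mu(g)+2\mathcal E(u)$. Applied to $(X,\widetilde X)$, together with Lemmas 9 and 10, it gives

$$\mathbb E_\mu\big(g(X)-g(\widetilde X)\big)^2\le2H\mathcal E(ug)+2H\mathcal E(u)\le4H\mathcal E_\mu(g)+6\xi^2 .$$

Substituting in (6) yields $\operatorname{Var}_\mu(g)\le8H\mathcal E_\mu(g)+\Delta/2+12\xi^2$. Since $\xi<1/8$, we have $12\xi^2\le2\xi$.

**Part 3.** With bit pins, $\widetilde X=y$, so the leader's pins have law $\rho=\mu R$. Let $\mathbb S_y$ denote expectation for a steered run started from $\mu$, so that $\mathbb S_y[W]=\rho(y)$. Jensen's inequality in (2), applied to the follower, gives

$$1-\Delta\le\sum_y\mathbb S_y[\min\{W,\rho(y)\}].$$

Hence $\sum_y\mathbb S_y|W-\rho(y)|\le2\Delta$. By (1), (5) and part 1,

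$$\mathbb E_\mu\Big|1-\frac{\pi_S(y)}W\Big|\le\sum_y\mathbb S_y|W-\pi_S(y)|\le2\Delta+2(\xi+2\gamma)\le6\gamma .$$

For $y\in S$, the ratio $\pi_S(y)/W$ equals $\widehat Z/(Z\pi(S))$. For $y\notin S$, the absolute value on the left equals one. This proves the claim. ∎

### C.4 Proof of Corollary 5

Part 1 follows from (3), (5) and $\pi R=\pi$.

For part 2, apply (6) with $\mu=\pi$. Lemma 9 then gives

$$\operatorname{Var}_\pi(g)\le\tfrac12\Delta(\pi,\pi)+2H\mathcal E(g)\qquad(0\le g\le1).$$

Take $g=P^t\mathbf 1_A$. The spectral theorem gives $\mathcal E(g)\le\frac14\max_{0\le z\le1}z^{2t}(1-z)\le1/(8t)$. Cauchy–Schwarz gives $|\nu P^t(A)-\pi(A)|\le R_{\rm init}\operatorname{Var}_\pi(g)^{1/2}$.

For part 3, Theorem 4 gives $\mu(S^c)\le2\gamma$. Hence $\pi(S^c)\le\alpha+2M\gamma$, and part 1 of that theorem completes the proof. ∎

## D Proofs for Section 5

### Proof of Theorem 6

**Stationary chains.** Let $m(y)=\prod_kp_k(y_k)$ be the density of pins generated from $\pi$. Under a reference law $\mathbb P_0$, draw $y\sim m$ and then two independent steered runs started from $\pi$. Put $V=W/m(y)$ and $V'=W'/m(y)$.

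By (1), the actual trial has density $V$ with respect to $\mathbb P_0$. As noted in the proof of Lemma 9, the leader begins stage $k$ with conditional law $\pi_k$. This uses only that each $P_k$ is $\pi_k$-reversible. Therefore

$$\mathbb E_0[V\log V]=\sum_k\mathbb E\log\frac{\hat p_k(y_k)}{p_k(y_k)}=v .$$

By (2), symmetry and Pinsker's inequality,

$$\Delta(\pi,\pi)=\mathbb E_0(V-V')_+=\tfrac12\mathbb E_0|V-V'|\le\mathbb E_0|V-1|\le\sqrt{2v}.$$

**Restriction to a set.** The same argument bounds the score $\Delta_S$ of the restricted sampler, started from $\pi_S$, by $\sqrt{2v_S}$.

For fixed $y$, couple restricted and unrestricted steered runs until the first attempted exit from $S$ in any segment. Call their weights $W_S$ and $W$. Let $W^\dagger$ be their common weight if no exit is attempted, and zero otherwise. Then

$$\min(W,W')\ge\min(W_S,W_S')-(W_S-W^\dagger)-(W_S'-W'^\dagger).$$

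By (1), the expectation of each subtracted term, integrated over $y$, is the probability that an unrestricted leader started from $\pi_S$ exits $S$.

That leader's law is at most $1/\pi(S)$ times the law of a leader started from $\pi$. The latter makes fewer than $ns$ transitions. By (A2), each goes from $S$ to $S^c$ with probability at most $\mathcal E(\mathbf 1_S)$. The exit probability is thus at most $ns\,\Phi(S)$, and (2) gives

$$\Delta(\pi_S,\pi_S)\le\Delta_S+2ns\,\Phi(S).$$

Since $0\le D\le1$, changing the two starting laws adds at most their total variation distances from $\pi_S$.

**Bit pins.** Relative entropy is at most chi-square divergence. Given $y_{<k}$,

$$\mathbb E\,\mathrm{KL}(\hat p_k\|p_k)\le\operatorname{Var}\Big(\frac1s\sum_{t<s}\varphi_k(x^{(t)})\Big)\le\min\{1,2\tau_k(y_{<k})/s\}.$$

The last step uses that autocorrelations are nonnegative for a lazy reversible kernel.

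**Gaussian pins.** We use two identities for the channel $\sqrt z\,X+N(0,I)$. If $C_z$ is the posterior covariance and $I(z)$ the mutual information, then

$$I'(z)=\tfrac12\mathbb E\operatorname{tr}C_z,\qquad \frac d{dz}\mathbb E\operatorname{tr}C_z=-\mathbb E\operatorname{tr}C_z^2$$

(Guo et al., 2005; Payaró and Palomar, 2009). For any fixed point $a$, we have $\mathbb E\operatorname{tr}C_z^2\le\mathbb E|X-a|^4$. At precision $\delta=2L/n$, it follows that

$$\frac\delta2\operatorname{tr}\operatorname{Cov}X-\frac{\delta^2}4\mathbb E|X-a|^4\le I(\delta)\le\frac\delta2\operatorname{tr}\operatorname{Cov}X .$$

Condition on $y_{<k}$, let $\zeta$ be the empirical law of the segment, and draw $X\sim\zeta$. Then $X\sim\pi_k$, and

$$\mathbb E\,\mathrm{KL}(\hat p_k\|p_k)=I(\zeta;y_k)=I(X;y_k)-I(X;y_k\mid\zeta).$$

Apply the upper bound to the first term and the lower bound to the second, with $a=\mathbb E_\pi X$. The law of total variance gives

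$$\operatorname{tr}\operatorname{Cov}\pi_k-\mathbb E\operatorname{tr}\operatorname{Cov}\zeta=\mathbb E|\hat a_k-a_k|^2 .$$

After averaging over the pins, stage $k$ contributes at most $\frac\delta2\mathbb E|\hat a_k-a_k|^2+\frac{\delta^2}4M_4$. Sum over $k$. ∎

## E Proofs for Section 6

### Proof of Corollary 7

By Hoeffding's inequality, $\Delta$ exceeds the average score in round $r$ by more than $\varepsilon$ with probability at most $\beta/(r(r+1))$. These probabilities sum to $\beta$. Since $\xi\le\varepsilon$ in every round, the first claims follow.

For bit pins, let $r_*$ be the first round with $s\ge4\tau/\varepsilon^2$. Theorem 2 and Lemma 10 give, for either pooled law,

$$d_{\rm TV}(\mu,\pi)^2\le1-\Big(\int\sqrt f\,d\pi\Big)^2=\operatorname{Var}_\pi(\sqrt f)\le\frac{\tau K}T\le\varepsilon^2 .$$

Theorem 6 with $S=\mathcal X$ then gives $\Delta\le2\sqrt{\tau/s}+2\varepsilon\le3\varepsilon$. By Hoeffding's inequality, the average score in this round is at most $4\varepsilon$ with probability at least $1-\beta$.

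Each trial uses at most $2T+2ns$ transitions, and $T$ grows geometrically with $r$. The total through round $r_*$ is therefore $O(N_{r_*}\,nK\tau\varepsilon^{-4})=\widetilde O(nK\tau\varepsilon^{-6})$. ∎
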